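\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\infnorm}[1]{\left\lvert{#1}\right\rvert_{\infty}}
\newcommand{\trnorm}[1]{\left\lVert{#1}\right\rVert_{\Sigma}}
\newcommand{\maxnorm}[1]{\left\lVert{#1}\right\rVert_{\max}}
\newcommand{\opnorm}[1]{\left\lVert{#1}\right\rVert_{2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}

\title{Max-Norm Barriers for Efficient Online Gambling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of predicting $T$ games among $n$ teams nearly as well as the best ranking of the teams. The optimal regret is of order $\sqrt{nT\log n}$, and it has been open since 2010 whether a polynomial-time learner can attain it. We show that none can, assuming the Kesten--Stigum conjecture for sparse block models. For low-degree predictors we prove, with no such assumption, a lower bound of order $\sqrt{nT}\log n$, which is the rate of the best known efficient algorithm. Both results come from a general statement: for matrices obtained by repeating the rows and columns of a given pattern, the regret of efficient learners is governed by the max-norm of the pattern.
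\end{abstract}

\section{Introduction}

We study {\em online gambling}, the problem of betting on games when the benchmark is the best ranking in hindsight. There are $n$ teams and $T$ rounds. In round $t$ the learner is shown two teams $(i_t,j_t)$ and places a bet $p_t\in[-1,1]$. It then sees the outcome $y_t\in\{\pm1\}$, where $+1$ means that $i_t$ won, and earns $y_tp_t$. A ranking is a matrix $W$ with $W_{ij}=1$ if $i$ is ranked at least as high as $j$, and $W_{ij}=-1$ otherwise. For the class $\W$ of rankings, or any other class of $n\times n$ matrices, the regret is
\begin{equation}\label{eq:regret}
\max_{W\in\W}\sum_{t=1}^T y_tW_{i_tj_t}-\E\sum_{t=1}^T y_tp_t\;.
\end{equation}
Nothing is assumed about the outcomes.

Exponential weights over the $n!$ rankings has regret $\mathbf{O}(\sqrt{nT\log n})$, and this is optimal \citep{KNS,HKS}. \citet{Abernethy} asked whether such a guarantee can be obtained efficiently. \citet{HKS} came within a logarithm of it, with regret $\mathbf{O}(\sqrt{nT\log^3n})$. \citet{MHT}, using the regularizer of \citet{Christiano}, improved this to $\mathbf{O}(\sqrt{nT}\log n)$. To our knowledge the remaining factor $\sqrt{\log n}$ has neither been removed nor shown to be necessary.

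Our starting point is the approach of \citet{FS} to low-rank matrix reconstruction. They replace a non-convex class by a max-norm ball, and find the radius of the ball by writing the max-norm as a trace-norm under worst-case row and column weights. This yields guarantees with no logarithm of the dimension and no model for the noise. We show that the same weights can be used to prove {\em lower} bounds. They are the community sizes of a block model that is strongly correlated with the class, yet lies below the Kesten--Stigum threshold, where efficient recovery is conjectured to fail.

Under this conjecture, for the class generated by any fixed $k\times k$ pattern $B$ with $\infnorm{B}\le1$ and $\maxnorm{B}\ge12$, the best regret in polynomial time is
\begin{equation}\label{eq:intro}
\mathbf{\Theta}\left(\maxnorm{B}\sqrt{nT}\right)\;,
\end{equation}
with constants that do not depend on $B$. With unlimited time, $\mathbf{O}(\sqrt{nT\log k})$ is possible. Rankings with $k$ tiers have max-norm of order $\log k$, so there is a gap of $\sqrt{\log k}$. Repeating the construction inside each tier, we show that every efficient gambler has regret $\omega(\sqrt{nT\log n})$, at every polynomial horizon $T=\omega(n\log n)$. This answers Abernethy's question in the negative.

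Some assumption is to be expected, since exponential weights runs in polynomial space and an unconditional negative answer would separate $\mathsf{P}$ from $\mathsf{PSPACE}$. For bets that are polynomials of degree at most $n^{1/25}$ in the past outcomes, we need no assumption, and we obtain the full lower bound $\mathbf{\Omega}(\sqrt{nT}\log n)$.

\paragraph{Notation.}
We write $\infnorm{X}$ for the largest magnitude of an entry of $X$, $\opnorm{X}$ for its largest singular value, and $\trnorm{X}$ for the sum of its singular values. For a probability vector $\alpha$, let $D_\alpha=\diag(\sqrt{\alpha_1},\sqrt{\alpha_2},\dots)$. Logarithms are natural. A learner may be randomized and is told $n$ and $T$. It is {\em efficient} if it runs in time polynomial in $n$ and $T$. We write $\Reg$ for the maximum of \eqref{eq:regret} over all sequences of pairs and outcomes fixed in advance.

\section{The Max-Norm and Block Models}

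We measure classes of the following kind by the following norm.

\begin{definition}
A {\bf pattern} is a matrix $B\in[-1,1]^{k\times k}$. Its class $\W_n(B)$ consists of the $n\times n$ matrices $W_{ij}=B(a_i,b_j)$ with $a,b\in[k]^n$.
\end{definition}

\begin{definition}
The {\bf max-norm} $\maxnorm{X}$ is the least $\gamma\ge0$ for which $X_{ij}=\gamma\langle u_i,v_j\rangle$ for some vectors $u_i,v_j$ of length at most one.
\end{definition}

Every matrix in $\W_n(B)$ has max-norm at most $\maxnorm{B}$. Like \citet{FS}, we use the identity of \citet{LSS},
\begin{equation}\label{eq:dual}
\maxnorm{X}=\max_{\alpha,\beta}\trnorm{D_\alpha XD_\beta}\;,
\end{equation}
where $\alpha$ and $\beta$ range over probability vectors.

The pattern behind gambling is the $k\times k$ matrix $\Delta_k$, with $\Delta_k(a,b)=1$ for $a\ge b$ and $-1$ otherwise. Every ranking belongs to $\W_n(\Delta_n)$. The next computation is classical \citep{Mathias}.

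\begin{lemma}\label{lem:triangle}
$\frac1\pi\log k\le\frac1k\trnorm{\Delta_k}=\maxnorm{\Delta_k}\le2+\log k$.
\end{lemma}
\begin{proof}
Let $Se_b=e_{b+1}$ for $b<k$ and $Se_k=-e_1$. Then $\Delta_k=I+S+\dots+S^{k-1}$. The eigenvalues of $S$ are the roots of $z^k=-1$, and it has orthonormal eigenvectors whose entries all have modulus $k^{-1/2}$. So $\Delta_k$ is normal with eigenvalues $2/(1-z)$, and
$$\frac1k\trnorm{\Delta_k}=\frac1k\sum_{j=0}^{k-1}\frac{1}{\sin\frac{(2j+1)\pi}{2k}}\;.$$
Splitting the eigenvalues evenly between two factors gives a complex factorization whose rows have squared length $\trnorm{\Delta_k}/k$. Separating real and imaginary parts makes it real. Together with \eqref{eq:dual}, this proves the equality. The lower bound follows from $\sin x\le x$. By symmetry and $\sin x\ge2x/\pi$ on $[0,\pi/2]$, the displayed quantity is at most $2\sum_{2j+1\le k}(2j+1)^{-1}\le2+\log k$.
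\end{proof}

We now extract from \eqref{eq:dual} a matrix that has small spectral norm and large correlation with a pattern.

\begin{definition}
A {\bf witness} for $B$ consists of rational probability vectors $\alpha,\beta$ with entries at least $\frac1{2k}$, and a rational $k\times k$ matrix $H$ with
$$\alpha^TH=0\;,\qquad H\beta=0\;,\qquad\opnorm{D_\alpha HD_\beta}\le1\;.$$
Its {\bf value} is $\theta=\sum_{a,b}\alpha_a\beta_bB(a,b)H(a,b)$.
\end{definition}

Note that every witness has $\infnorm{H}\le2k$.

\begin{lemma}\label{lem:witness}
Every pattern has a witness with $\theta\ge\frac12\maxnorm{B}-3$. The pattern $\Delta_k$ has a witness with $\alpha,\beta$ uniform and $\theta\ge\frac1\pi\log k-3$.
\end{lemma}
\begin{proof}
Fix admissible $\alpha,\beta$ and let $C=D_\alpha BD_\beta$. Its Frobenius norm is at most one. Let $u,v$ be the unit vectors with entries $\sqrt{\alpha_a}$ and $\sqrt{\beta_b}$, and put
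$$C'=(I-uu^T)C(I-vv^T)=C-uu^TC-(I-uu^T)Cvv^T\;.$$
Each subtracted term has rank at most one and spectral norm at most one, so $\trnorm{C'}\ge\trnorm{C}-2$. Obtain $U$ from $C'$ by replacing its non-zero singular values with ones. Then $u^TU=0$, $Uv=0$ and $\langle U,C\rangle=\trnorm{C'}$. Hence $H=D_\alpha^{-1}UD_\beta^{-1}$ satisfies the three conditions and has value $\trnorm{C'}$. The linear conditions define a rational subspace, so we may shrink $H$ slightly and then make it rational, keeping $\theta\ge\trnorm{C}-3$. Uniform weights and Lemma~\ref{lem:triangle} give the second claim.

For the first, let $\alpha^*,\beta^*$ attain the maximum in \eqref{eq:dual}. The average of $\alpha^*$ and the uniform vector satisfies $\alpha_a\ge\frac1{2k}$ and $\alpha_a>\alpha^*_a/2$ for all $a$. Therefore so does some rational probability vector $\alpha$. Choose $\beta$ likewise. Multiplying by a diagonal contraction does not increase the trace-norm, so $\trnorm{C}\ge\frac12\maxnorm{B}$.
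\end{proof}

\begin{definition}
A {\bf block model} is given by a positive probability vector $\nu$ on a finite set of types, a number $d>0$, and a symmetric matrix $K$ with $K\nu=0$ and $\infnorm{K}\le\frac12$, all rational. Its graph on $N$ vertices is drawn by choosing independent hidden types $x_1,\dots,x_N\sim\nu$, and joining each pair $u,v$ independently with probability $\frac dN(1+K(x_u,x_v))$. Its {\bf signal-to-noise ratio} is $d\opnorm{D_\nu KD_\nu}^2$.
\end{definition}

When the ratio exceeds one, which is the Kesten--Stigum threshold, a set of vertices correlated with the types can be found efficiently \citep{AbbeSandon}. The prediction that this is impossible below the threshold goes back to \citet{DKMZ}. We need it only up to a constant factor.

\begin{conjecture}[Kesten--Stigum conjecture, weak form]\label{conj:KS}
There is an absolute constant $\kappa\in(0,1)$ with the following property. Fix a block model with signal-to-noise ratio at most $\kappa$, and a randomized polynomial-time algorithm that maps its graph to a set $S\subseteq[N]$. Then for each type $x$, as $N\to\infty$,
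$$\frac{|\{v\in S:x_v=x\}|-\nu_x|S|}{N}\longrightarrow0\quad\text{in probability.}$$
\end{conjecture}

The model does not vary with $N$, and every edge probability is within a factor of two of $d/N$. We may and do take $\kappa$ rational.

\section{Regret Bounds}\label{sec:main}

We first recall what the max-norm guarantees (Theorem~\ref{thm:upper}). We then show that efficient learners can do no better, for a fixed pattern (Theorem~\ref{thm:pattern}), and derive the consequence for rankings (Theorem~\ref{thm:gambling}). The last result (Theorem~\ref{thm:degree}) is unconditional.

\begin{theorem}\label{thm:upper}
For any $\gamma\ge1$, there is an efficient learner with $\Reg\le6\gamma\sqrt{nT}$ against all $W\in[-1,1]^{n\times n}$ with $\maxnorm{W}\le\gamma$. For gambling this gives $\Reg\le6(2+\log n)\sqrt{nT}$.
\end{theorem}

Theorem~\ref{thm:upper} is essentially due to \citet{Christiano} and \citet{MHT}. It is stated for comparison, and Appendix~\ref{app:upper} has the short proof.

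\begin{theorem}\label{thm:pattern}
Assume Conjecture~\ref{conj:KS}. Fix a $k\times k$ pattern $B$ with $\maxnorm{B}\ge12$, and let $T=T(n)$ satisfy $128k^2n\le T\le n^{\mathbf{O}(1)}$. Then every efficient learner for $\W_n(B)$ has, for all large $n$,
$$\Reg\ge\frac{\sqrt\kappa}{40}\,\maxnorm{B}\sqrt{nT}\;.$$
\end{theorem}

\begin{theorem}\label{thm:gambling}
Assume Conjecture~\ref{conj:KS}. Let $T=T(n)$ satisfy $T/(n\log n)\to\infty$ and $T\le n^{\mathbf{O}(1)}$. Then every efficient learner for online gambling has
$$\frac{\Reg}{\sqrt{nT\log n}}\longrightarrow\infty\;.$$
\end{theorem}

\begin{remark}
The lower limit on $T$ in Theorem~\ref{thm:gambling} is necessary. If $T=\mathbf{O}(n\log n)$, then never betting already gives regret at most $T=\mathbf{O}(\sqrt{nT\log n})$.
\end{remark}

\begin{remark}
The learners in these theorems are improper. Their bets need not come from a ranking, or from a distribution over rankings.
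\end{remark}

A conjecture about fixed models cannot tell us how fast the ratio in Theorem~\ref{thm:gambling} grows. For this we use the low-degree model of computation. A learner has {\em degree} $D\ge1$ if, for each value of its random coins and each schedule of pairs, $p_t$ is a polynomial of degree at most $D$ in $y_1,\dots,y_{t-1}$. The coefficients may depend arbitrarily on the whole schedule. We relax the requirement $|p_t|\le1$ to $\E p_t^2\le1$ under the input distribution.

\begin{theorem}\label{thm:degree}
In each case below there is a distribution on sequences under which every learner of degree $D$ has the stated expected regret.
\begin{itemize}
\item[a.] {\bf Patterns.} Let $n$ exceed an absolute constant, let $k,D\le n^{1/24}$, and let $T\ge k^2n$. For any $k\times k$ pattern with $\maxnorm{B}\ge12$, the expected regret against $\W_n(B)$ is at least $\frac1{24}\maxnorm{B}\sqrt{nT}$.
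\item[b.] {\bf Rankings.} Fix $\delta\in(0,1]$. For $n$ large, $D\le n^{1/25}$ and $T\ge n^{1+\delta}$, the expected regret in online gambling is at least $c_0\delta\sqrt{nT}\log n$, where $c_0>0$ is absolute.
\end{itemize}
\end{theorem}

Section~\ref{sec:tournament} turns a witness into a sequence of games. Section~\ref{sec:conditional} uses it to prove Theorems~\ref{thm:pattern} and~\ref{thm:gambling}, and Section~\ref{sec:degree} proves Theorem~\ref{thm:degree}.

\subsection{From a witness to a tournament}\label{sec:tournament}

Conjecture~\ref{conj:KS} concerns sets of vertices, while a learner makes predictions about pairs. The next lemma, proved in Appendix~\ref{app:pairs}, connects the two.

\begin{lemma}\label{lem:pairs}
Assume Conjecture~\ref{conj:KS}, and fix a block model with signal-to-noise ratio at most $\kappa$. Suppose a randomized polynomial-time algorithm receives the graph and an advice string of $\mathbf{O}(\log N)$ bits. Suppose it outputs $P\in\R^{N\times N}$ with $\E P_{uv}^2\le1$ for all $u,v$ and all inputs. Then
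$$\limsup_{N\to\infty}\ \max_{\mathrm{advice}}\ \frac1{N^2}\sum_{u,v}\E\left[P_{uv}K(x_u,x_v)\right]\le0\;.$$
\end{lemma}

Fix a pattern $B$ and a witness $(\alpha,\beta,H)$ of value $\theta>0$. Define a block model with types $(a,b)\in[k]^2$ by
\begin{equation}\label{eq:model}
\nu=\alpha\otimes\beta\;,\quad K\big((a,b),(a',b')\big)=\lambda\big(H(a,b')+H(a',b)\big)\;,\quad\lambda=\frac1{8k}\;,\quad d=\frac{\kappa}{\lambda^2}\;.
\end{equation}
We have $K\nu=0$ and $\infnorm{K}\le\frac12$. In $L^2(\nu)$, the centered functions of $a$ and the centered functions of $b$ form orthogonal subspaces. The integral operator with kernel $K$ maps each into the other with norm at most $\lambda$, and vanishes on their orthogonal complement. So the signal-to-noise ratio is at most $d\lambda^2=\kappa$.

A {\em tournament} of size $m$ and odd block length $L$ has $m$ row players and $m$ column players. Put $N=2m$ and $\rho=d/N$. The games are generated in three steps.
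\begin{enumerate}
\item Each player $v$ receives an independent type $x_v=(a_v,b_v)\sim\nu$.
\item Each row--column pair $(i,j)$ has a positive and a negative {\em token}. Independently given the types, the positive token is active with probability $\rho(1+K(x_i,x_j))$, and the negative token with probability $\rho$.
\item The $2m^2$ tokens are put in a uniformly random order. Each active token in turn produces $L$ games on its pair. Their outcomes are uniform among the strings in $\{\pm1\}^L$ whose majority is the sign of the token.
\end{enumerate}
The active positive tokens are distributed exactly as the row--column edges of the block model \eqref{eq:model}.

A {\em season} is a sequence of at most $n$ tournaments, played one after another with fresh randomness. Their sizes lie between $\sqrt n$ and $n$, and are computed from $n$ in polynomial time. Before each tournament, a polynomial-time rule looks at the types drawn so far, and either names the players or cancels the tournament. The season is {\em valid} for $\W$ if two conditions hold. First, the probability that any tournament is cancelled tends to zero. Second, the types always determine some $W\in\W$ with $W_{ij}=B(a_i,b_j)$ on the row--column pairs of every tournament played.

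\begin{lemma}\label{lem:season}
Assume Conjecture~\ref{conj:KS}. Suppose $\W$ has a valid season whose sizes sum to $s$, and $2ds\le T\le n^{\mathbf{O}(1)}$. Then every efficient learner has $\Reg\ge\frac{\theta}{10}\sqrt{\kappa sT}$ for all large $n$.
\end{lemma}
\begin{proof}
Let $L$ be the largest odd integer not exceeding $T/(2ds)$, so that $L\ge T/(6ds)$. Play the season with block length $L$. If it has fewer than $T$ games, add games with fair-coin outcomes, which contribute zero in expectation to both terms of \eqref{eq:regret}. If it has more, cut it at round $T$. For the analysis, we let the learner bet zero on the games that were cut. The sequence does not depend on the learner's coins, so it suffices to bound the regret on average over the sequence.

{\em The earnings of $W$.} Let $\xi_1,\dots,\xi_L$ be fair signs and $\mu=\E|\xi_1+\dots+\xi_L|$. The sum has second moment $L$ and fourth moment at most $3L^2$, so H\"older's inequality gives $\mu\ge\sqrt{L/3}\ge\sqrt L/2$. On an active token of sign $\pm$ and pair $(i,j)$, the matrix $W$ earns $\pm\mu W_{ij}$ in expectation. Since $H(a_j,b_i)$ is centered and independent of $(a_i,b_j)$, we have $\E[B(a_i,b_j)K(x_i,x_j)]=\lambda\theta$. So in a tournament of size $m$ that is not cancelled, $W$ earns in expectation
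$$m^2\rho\lambda\theta\mu\ge\frac{\theta}{4}\,m\sqrt{\kappa dL}\;.$$
Given the types, the expected number of active tokens is at most $\frac54md$. By Chernoff's bound there are more than $2md$ with probability $e^{-\mathbf{\Omega}(\sqrt n)}$. If this happens in no tournament, the season has at most $2dsL\le T$ games. Its length is always polynomial in $n$, so cutting changes the expected earnings by $\mathbf{o}(1)$. Summing over tournaments, $W$ earns at least
\begin{equation}\label{eq:comparator}
(1-\mathbf{o}(1))\,\frac\theta4\,s\sqrt{\kappa dL}\ \ge\ (1-\mathbf{o}(1))\,\frac{\theta}{4\sqrt6}\sqrt{\kappa sT}\;.
\end{equation}

{\em The earnings of the learner on one block.} Fix a state $z$ of the learner and a pair $(i,j)$. Starting from $z$, run the learner on $L$ games on this pair with fair outcomes $\xi_1,\dots,\xi_L$. Call its bets $p_1,\dots,p_L$, and let
\begin{equation}\label{eq:probe}
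Q_{ij}(z)=\mathrm{sign}\Big(\sum_{\ell}\xi_\ell\Big)\cdot\frac1{\sqrt L}\sum_{\ell}p_\ell\xi_\ell\;.
\end{equation}
The terms $p_\ell\xi_\ell$ are martingale differences bounded by one. Hence $\E Q_{ij}(z)^2\le1$, and $g_{ij}(z)=\E Q_{ij}(z)$ lies in $[-1,1]$. Let $e_\pm$ be the expectation of $\sum_\ell p_\ell\xi_\ell$ given that the majority is $\pm$. Then $e_++e_-=0$ and $\frac12(e_+-e_-)=\sqrt L\,g_{ij}(z)$. Thus an active token of sign $\pm$, met in state $z$, earns the learner $\pm\sqrt L\,g_{ij}(z)$ in expectation.

{\em The earnings of the learner in one tournament.} Fix a tournament of size $m$. Condition on everything before it, assuming it is not cancelled, and on its types. For a pair $(i,j)$, let $z^\pm$ be the learner's state when the token of sign $\pm$ is reached. This state is independent of whether that token is active. Let $\tilde z^\pm$ be the state we would get if the other token of the same pair were skipped. We can couple these so that $z^\pm\ne\tilde z^\pm$ with probability at most $2\rho$. Exchanging the places of the two tokens in the order shows that $\tilde z^+$ and $\tilde z^-$ have the same distribution. The expected earnings on the pair are therefore
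\begin{align*}
&\rho\sqrt L\Big((1+K(x_i,x_j))\,\E g_{ij}(z^+)-\E g_{ij}(z^-)\Big)\\
&\qquad\le\rho\sqrt L\,K(x_i,x_j)\,\E g_{ij}(\tilde z^+)+16\rho^2\sqrt L\;.
\end{align*}
Number the players of the tournament $1,\dots,N$. Set $P_{ij}=Q_{ij}(\tilde z^+)$ on row--column pairs and zero elsewhere, with $P=0$ if the tournament is cancelled. Removing the conditioning and summing over pairs, the learner earns at most
\begin{equation}\label{eq:learner}
2dm\sqrt L\cdot\frac1{N^2}\sum_{u,v}\E\left[P_{uv}K(x_u,x_v)\right]+4d^2\sqrt L\;.
\end{equation}

The matrix $P$ can be generated from the graph of \eqref{eq:model}, without knowing its types. We simulate the earlier tournaments from scratch, use the row--column edges as the active positive tokens, draw the negative tokens, the order and the outcomes ourselves, and run the learner. As $N\ge\sqrt n$, this takes time polynomial in $N$. The advice consists of $n$, $T$ and the index of the tournament, which is $\mathbf{O}(\log N)$ bits. On advice that does not describe a tournament with $N$ players we output zero.

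By Lemma~\ref{lem:pairs}, \eqref{eq:learner} is at most $\mathbf{o}(1)\cdot m\sqrt L$, uniformly over the tournaments. The learner's total is then at most $\mathbf{o}(s\sqrt L)=\mathbf{o}(\sqrt{sT})$. Comparing with \eqref{eq:comparator} and using $4\sqrt6<10$ finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:pattern} and~\ref{thm:gambling}}\label{sec:conditional}

For Theorem~\ref{thm:pattern}, Lemma~\ref{lem:witness} gives a witness with $\theta\ge\frac14\maxnorm{B}$. A single tournament on all $n$ rows and $n$ columns is a valid season for $\W_n(B)$, with $s=n$. Since $2d\le128k^2$, Lemma~\ref{lem:season} applies and gives the theorem.

For Theorem~\ref{thm:gambling}, one tournament gives only $\sqrt{nT}\log k$, with $k$ constant. However, it leaves the order within each tier undecided, and we can hold further tournaments there.

Fix $k$ large enough that the uniform witness for $\Delta_k$ has $\theta\ge\frac1{2\pi}\log k$. Set
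$$J=\left\lfloor\frac{\log n}{3\log(2k)}\right\rfloor\;,\qquad m_r=\left\lfloor\frac n2\left(\frac{1-\frac1{2J}}{2k}\right)^{r}\right\rfloor\quad(0\le r<J)\;.$$
Since $(1-\frac1{2J})^r\ge\frac12$ and $(2k)^J\le n^{1/3}$, for large $n$ we have
\begin{equation}\label{eq:sizes}
m_r\ge\sqrt n\qquad\text{and}\qquad\frac n5\le(2k)^rm_r\le\frac n2\;.
\end{equation}

The season has $(2k)^r$ tournaments of size $m_r$ at depth $r$, and is played in order of depth. At depth zero we take any $2m_0$ teams, half as row players and half as column players. The types in a tournament at depth $r$ split its teams into $2k$ cells,
$$R_a=\{\text{row players }i:a_i=a\}\;,\qquad C_b=\{\text{column players }j:b_j=b\}\;.$$
If $r<J-1$, each cell supplies its first $2m_{r+1}$ teams to a tournament at depth $r+1$, again half in each role. If some cell is too small for this, we cancel all remaining tournaments.

We check that the season is valid. The size of a cell is binomial with mean $m_r/k$, while $2m_{r+1}\le(1-\frac1{2J})(m_r+1)/k$. By Chernoff's bound a given cell is too small with probability $\exp(-\mathbf{\Omega}(\sqrt n/\log^2n))$, so cancellation has probability $\mathbf{o}(1)$. To define the ranking, order the cells of each tournament from worst to best as
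$$C_1<R_1<C_2<R_2<\dots<C_k<R_k\;.$$
A team in $R_a$ is above a team in $C_b$ exactly when $a\ge b$, as $\Delta_k$ requires. This says nothing about the order within a cell, and each deeper tournament lies within a single cell of its parent. The requirements of all the tournaments are therefore met by one ranking.

By \eqref{eq:sizes}, $nJ/5\le s\le nJ/2$. As $d$ is fixed and $T/(n\log n)\to\infty$, we have $T\ge2ds$ for large $n$. Also $J\ge\log n/(8\log k)$ for large $n$. Lemma~\ref{lem:season} now gives
$$\Reg\ge\frac{\log k}{20\pi}\sqrt{\frac{\kappa\,nT\log n}{40\log k}}\ge\frac{\sqrt{\kappa\log k}}{400}\sqrt{nT\log n}$$
for all large $n$. Since $k$ can be arbitrarily large and $\kappa$ does not depend on it, Theorem~\ref{thm:gambling} follows.

\subsection{Proof of Theorem~\ref{thm:degree}: learners of low degree}\label{sec:degree}

We begin with part (a). Take a witness with $\theta\ge\frac14\maxnorm{B}\ge3$. In this section, put $d=T/n$ and $\lambda=1/(4\sqrt d)$. Draw independent row types $a_i\sim\alpha$ and column types $b_j\sim\beta$. Draw the pairs $(i_t,j_t)$ independently and uniformly from $[n]^2$. Given all of these, let the outcomes be independent with means
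$$h_t=\lambda H(a_{i_t},b_{j_t})\;.$$
Since $d\ge k^2$, we have $|h_t|\le\frac12$. The matrix $W_{ij}=B(a_i,b_j)$ earns $\lambda\theta$ per round in expectation. We will show that the learner earns
\begin{equation}\label{eq:goal}
\E[y_tp_t]\le\lambda n^{-1/6}\;.
\end{equation}
The expected regret is then at least $\frac23\theta\lambda T=\frac16\theta\sqrt{nT}$, which proves part (a).

Fix $t$, and for now condition on the schedule and the learner's coins. For $S\subseteq[t-1]$, let $\cum_S$ be the joint cumulant of the variables $h_r$, $r\in S\cup\{t\}$. That is,
\begin{equation}\label{eq:cumulant}
\cum_S=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{A\in\mathcal P}\E\prod_{r\in A}h_r\;,
\end{equation}
where $\mathcal P$ ranges over the partitions of $S\cup\{t\}$. The following is a version of the bound of \citet{SchrammWein}.

\begin{lemma}\label{lem:SW}
If $f$ is a polynomial of degree at most $D$ in $y_1,\dots,y_{t-1}$, then
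$$\big(\E[y_tf(y)]\big)^2\le\E[f(y)^2]\cdot\sum_{|S|\le D}(4/3)^{|S|}\,\cum_S^2\;.$$
\end{lemma}
\begin{proof}
We may take $f$ multilinear. Write $\partial_Sf$ for its mixed partial derivatives. Then $f(y)=\sum_S\partial_Sf(h)\prod_{r\in S}(y_r-h_r)$. Given the types, the variables $y_r-h_r$ are independent and centered, with variance at least $\frac34$. Orthogonality and Jensen's inequality give
$$\E[f(y)^2]\ge\sum_S(3/4)^{|S|}\big(\E\,\partial_Sf(h)\big)^2\;.$$
Moments and cumulants satisfy $\E[h_t\prod_{r\in A}h_r]=\sum_{S\subseteq A}\cum_S\,\E\prod_{r\in A\setminus S}h_r$. Applying this to each monomial of $f$,
$$\E[y_tf(y)]=\E[h_tf(h)]=\sum_{|S|\le D}\cum_S\;\E\,\partial_Sf(h)\;.$$
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Let $\Gamma_S$ be the bipartite multigraph formed by the edges $(i_r,j_r)$, $r\in S\cup\{t\}$. If it is disconnected, the variables split into two independent families and $\cum_S=0$. Next, because $\alpha^TH=0$ and $H\beta=0$,
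\begin{equation}\label{eq:leaf}
\E\prod_{r\in A}h_r=0\quad\text{if some vertex meets exactly one edge of }A\;.
\end{equation}
So $\cum_S=0$ unless $\Gamma_S$ is connected with minimum degree at least two. Call such a set $S$ {\em relevant}.

For a relevant $S$, let $e=|S|\ge1$, and let $x\ge0$ be the number of edges of $\Gamma_S$ minus its number of vertices. Call a vertex a {\em junction} if it has degree at least three or is an endpoint of edge $t$. The edges split into {\em chains}. These are paths, possibly closed, that start and end at junctions and have no junction in between. Edge $t$ is a chain by itself. Let $w$ be the number of junctions and $c$ the number of chains. Since $\sum_v(\deg v-2)=2x$, for $e\le D$ we have
\begin{equation}\label{eq:counts}
w\le2x+2\;,\qquad c=w+x\le3x+2\;,\qquad w\le c\le2D\;.
\end{equation}

\begin{lemma}\label{lem:chains}
For a relevant $S$, $\ |\cum_S|\le(2kc)^c\lambda^{e+1}$.
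\end{lemma}
\begin{proof}
By \eqref{eq:leaf}, a partition contributes to \eqref{eq:cumulant} only if it keeps every chain in one part. Consider a chain with $\ell$ edges. Fix the types of its ends and average the product of its variables over the interior types. The result is $\lambda^\ell$ times an entry of an alternating product of $U=D_\alpha HD_\beta$ and $U^T$, divided by the square roots of the probabilities of the two end types. As $\opnorm{U}\le1$, its magnitude is at most $2k\lambda^\ell$. Distinct chains have disjoint interiors, so each product of moments in \eqref{eq:cumulant} has magnitude at most $(2k)^c\lambda^{e+1}$. Finally, the sum of $(|\mathcal P|-1)!$ over the partitions of $c$ chains is at most the number of ordered partitions, which is at most $c^c$.
\end{proof}

The combinatorial factor here is paid once per chain, not once per edge. This is what allows $d\lambda^2$ to be a constant, with no loss of logarithms.

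We now average over the pairs of the first $t-1$ rounds. A relevant set with given $e,x,w$ can be specified by
\begin{itemize}
\item the side of each junction, and the two ends and the length of each chain, in at most $2^w(w^2D)^c$ ways;
\item the identities of the $e-x-1$ vertices other than the endpoints of edge $t$, in at most $n^{e-x-1}$ ways;
\item a distinct round for each of the $e$ edges, in at most $T^e$ ways.
\end{itemize}
The chosen rounds show the prescribed pairs with probability $n^{-2e}$. So the expected number of such sets is at most $2^w(w^2D)^cd^en^{-x-1}$. Let $\Lambda=128k^2D^5$. By \eqref{eq:counts}, $2^w(w^2D)^c(2kc)^{2c}\le\Lambda^{w+x}$. Also $\frac43d\lambda^2=\frac1{12}$, and $\Lambda^3\le128^3n^{7/8}\le n/2$ for large $n$. Hence
\begin{align*}
\E\sum_{|S|\le D}(4/3)^{|S|}\cum_S^2
&\le\lambda^2\sum_{e\ge1}12^{-e}\sum_{x\ge0}n^{-x-1}\sum_{w\le2x+2}\Lambda^{w+x}\\
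&\le\frac{2\lambda^2}{11}\cdot\frac{\Lambda^2}{n}\sum_{x\ge0}\left(\frac{\Lambda^3}{n}\right)^x\ \le\ \lambda^2n^{-1/3}\;.
\end{align*}
Apply Lemma~\ref{lem:SW} for each schedule and each value of the coins, and then Cauchy--Schwarz over both. Since $\E p_t^2\le1$, we obtain \eqref{eq:goal}.

For part (b), use $n'=\lfloor n/2\rfloor$ teams as rows and another $n'$ as columns. Ordering the cells as in Section~\ref{sec:conditional} shows that every matrix in $\W_{n'}(\Delta_k)$ agrees with a ranking on row--column games. Take $k=\lfloor n^{\delta/25}\rfloor$. For large $n$ we have $k,D\le(n')^{1/24}$ and $T\ge k^2n'$, and Lemma~\ref{lem:triangle} gives $\maxnorm{\Delta_k}\ge\frac{\delta}{100}\log n\ge12$. Part (a) now gives the result.

\section{Comparison to prior work}

For horizons $n^{1+\delta}\le T\le n^{\mathbf{O}(1)}$, the bounds for online gambling are:
$$
\begin{array}{lll}
\text{Unlimited time:}&\mathbf{\Theta}(\sqrt{nT\log n})&\text{\citep{KNS}}\\
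\text{Efficient:}&\mathbf{O}(\sqrt{nT\log^3n})&\text{\citep{HKS}}\\
\text{Efficient:}&\mathbf{O}(\sqrt{nT}\log n)&\text{\citep{MHT}}\\
\text{Efficient, under Conjecture~\ref{conj:KS}:}&\omega(\sqrt{nT\log n})&\text{(Theorem~\ref{thm:gambling})}\\
\text{Low degree:}&\mathbf{\Omega}(\sqrt{nT}\log n)&\text{(Theorem~\ref{thm:degree})}
\end{array}
$$
The step from the second line to the third removes a logarithm of the dimension. It is the online counterpart of the advantage of the max-norm over the trace-norm that \citet{FS} derived from the analysis of \citet{SrebroShraibman}. The logarithm that survives is the max-norm of the class itself.

\subsection{Comparison with earlier hardness results}

Finding a good ranking is the maximum acyclic subgraph problem. \citet{GMR} showed that beating a random ranking is as hard as Unique Games. Such results do not constrain improper learners, as Theorem~\ref{thm:upper} illustrates. \citet{KanadeSteinke} gave evidence of hardness for competing with rankings when many alternatives are available in each round, but their reduction does not cover games between two teams. \citet{DLS} derived, from an average-case assumption, a gap between efficient and unrestricted learning of halfspaces over $3$-sparse vectors. Rankings are halfspaces over the $2$-sparse vectors $e_i-e_j$, a case their lower bound does not cover.

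The closest result is that of \citet{ACLR} on online local learning, where the learner assigns one of $k$ labels to each of two items and is paid according to an arbitrary table. They proved an efficient bound of $\mathbf{O}(\sqrt{nkT})$, and showed that the exponent of $k$ is optimal under planted clique and planted dense subgraph assumptions. Our results differ in the following ways:
\begin{itemize}
\item Theorem~\ref{thm:pattern} applies to every pattern of max-norm at least $12$, and so to restricted classes such as rankings.
\item It is accurate up to a constant, which is needed when the whole gap is $\sqrt{\log n}$.
\item For a Hadamard pattern, which has max-norm $\sqrt k$, the tables $\pm B$ turn a local learner into a learner for $\W_n(B)$. Theorem~\ref{thm:pattern} then gives $\mathbf{\Omega}(\sqrt{nkT})$ for local learning, already for constant $k$.
\end{itemize}
On the other hand, our assumption is different, and we do not know how to derive Theorem~\ref{thm:gambling} from the hardness of planted clique.

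\subsection{The conjecture and the sources of the construction}

We use Conjecture~\ref{conj:KS} for the matrices $K$ in \eqref{eq:model}, and not only for the model with one edge probability inside communities and another between them. Evidence for the threshold includes the low-degree lower bounds of \citet{HopkinsSteurer}, those of \citet{SohnWein} for estimation in general fixed block models, and those of \citet{CMSW} for symmetric models with a growing number of communities. The last two works locate the threshold exactly. Our estimate \eqref{eq:goal} gives up a constant factor, but allows an arbitrary matrix $H$ with polynomially many types.

Several ingredients have precedents. Planting a solution below the Kesten--Stigum threshold, to argue that a spectral bound cannot be improved efficiently, appears in \citet{BBKMW} for cuts and colorings. \citet{CMM} constructed directed graphs in which the best ranking gains a logarithmic factor more than the best cut, and our witness for $\Delta_k$ reflects the same phenomenon. Blocks of games decided by their majority come from the lower bound of \citet{BPS}. What we add is the choice of the planted model through \eqref{eq:dual}, its reduction to online prediction, and the recursion that places the computational gap on top of the statistical lower bound.

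\section{Summary}

We used the weighted trace-norm formula for the max-norm, which \citet{FS} applied to obtain reconstruction guarantees, to construct hard prediction problems. The outcomes are:
\begin{itemize}
\item Under the Kesten--Stigum conjecture, no polynomial-time gambler attains the optimal regret $\mathbf{O}(\sqrt{nT\log n})$.
\item Under the same conjecture, the max-norm determines the best efficient regret, up to absolute constants, for every fixed pattern of max-norm at least $12$.
\item Unconditionally, low-degree gamblers have regret $\mathbf{\Omega}(\sqrt{nT}\log n)$ for $T\ge n^{1+\delta}$.
\end{itemize}
For arbitrary efficient learners we prove only that the gap is unbounded. Its full size $\sqrt{\log n}$ is established in the low-degree model, and we do not claim that this model contains all efficient learners. We also do not know the best efficient rate when $T=n^{1+\mathbf{o}(1)}$, where Theorem~\ref{thm:upper} might still be improved.

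\newpage
\appendix

\section{Proof of the Pair-Prediction Lemma}\label{app:pairs}

\begin{proof}{\it(Lemma~\ref{lem:pairs}.)}
Call $N^{-2}\sum_{u,v}\E[P_{uv}K(x_u,x_v)]$ the correlation of an algorithm. Suppose that, with the best advice, it is at least $2\epsilon>0$ for infinitely many $N$.

First we make the output bounded. Clip each entry to $[-1/\epsilon,1/\epsilon]$. The expected absolute change is at most $\epsilon\,\E P_{uv}^2\le\epsilon$. Multiplying by $\epsilon$, we get an algorithm with entries in $[-1,1]$ and correlation at least $\epsilon^2$ for infinitely many $N$.

Next we remove the advice. There are $N^{\mathbf{O}(1)}$ advice strings. The model is fixed and rational, so we can draw graphs together with their types in polynomial time, up to an exponentially small error. Estimate the correlation of each string on $N$ such graphs, and use the string with the largest estimate. By Hoeffding's inequality and a union bound this loses $\mathbf{o}(1)$. The resulting algorithm takes no advice and has correlation at least $\epsilon^2/2$ infinitely often.

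Finally, choose a vertex $u$ uniformly at random, and put each $v$ into $S$ independently with probability $(1+P_{uv})/2$. The correlation equals $\E Y$, where
$$Y=\frac2N\sum_{v\in S}K(x_u,x_v)-\frac1N\sum_{v\in[N]}K(x_u,x_v)\;.$$
Since $K\nu=0$,
$$\frac1N\sum_{v\in S}K(x_u,x_v)=\sum_xK(x_u,x)\,\frac{|\{v\in S:x_v=x\}|-\nu_x|S|}{N}\;.$$
This tends to zero in probability by Conjecture~\ref{conj:KS}. The same holds with $[N]$ in place of $S$, by the law of large numbers. As $Y$ is bounded, $\E Y\to0$, a contradiction.
\end{proof}

\section{Online Prediction over the Max-Norm Ball}\label{app:upper}

\begin{proof}{\it(Theorem~\ref{thm:upper}.)}
We follow \citet{Christiano} and \citet{MHT}. Let $\mathcal Z$ be the set of positive semi-definite $2n\times2n$ matrices $Z$ with diagonal entries at most one and $|Z_{i,n+j}|\le1/\gamma$ for $i,j\in[n]$. Taking a Gram matrix shows that each $W$ in the class has the form $W_{ij}=\gamma Z_{i,n+j}$ with $Z\in\mathcal Z$. Define
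$$G_t(Z)=\gamma y_tZ_{i_t,n+j_t}\;,\qquad F_t(Z)=-\log\det(I+Z)-\eta\sum_{r<t}G_r(Z)\;.$$
The learner finds the minimizer $Z^t$ of $F_t$ over $\mathcal Z$ and bets $p_t=\gamma Z^t_{i_t,n+j_t}$.

Write $Y=I+Z$. The second derivative of $-\log\det Y$ in a symmetric direction $X$ is the squared Frobenius norm of $X'=Y^{-1/2}XY^{-1/2}$. Moreover,
$$|X_{uv}|=\big|(Y^{1/2}e_u)^TX'(Y^{1/2}e_v)\big|\le\sqrt{Y_{uu}Y_{vv}}\opnorm{X'}\le2\opnorm{X'}\;.$$
So each $F_t$ is $\frac14$-strongly convex on $\mathcal Z$ with respect to $\infnorm{\cdot}$. Adding the resulting inequalities for $F_t$ and $F_{t+1}$ at their minimizers,
$$\tfrac14\infnorm{Z^{t+1}-Z^t}^2\le\eta\,G_t(Z^{t+1}-Z^t)\le\eta\gamma\infnorm{Z^{t+1}-Z^t}\;.$$
Hence $G_t(Z^{t+1}-Z^t)\le4\eta\gamma^2$.

We also have $F_{t+1}(Z^{t+1})\ge F_t(Z^t)-\eta G_t(Z^{t+1})$. Sum this over $t$, and use $0\le\log\det(I+Z)\le\mathrm{tr}\,Z\le2n$ on $\mathcal Z$. For every $Z\in\mathcal Z$ we get
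$$\sum_tG_t(Z)-\sum_tG_t(Z^t)\le\frac{2n}{\eta}+\sum_tG_t(Z^{t+1}-Z^t)\le\frac{2n}{\eta}+4\eta\gamma^2T\;.$$
With $\eta=\sqrt{n/(2\gamma^2T)}$ the bound is $4\sqrt2\,\gamma\sqrt{nT}$. Each $Z^t$ solves a convex program, which can be done to inverse-polynomial accuracy in polynomial time. The slack between $4\sqrt2$ and $6$ absorbs this error. The statement for gambling follows from Lemma~\ref{lem:triangle}.
\end{proof}

\end{document}
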